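# On the Label Complexity of Graph-Augmented MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-Augmented MLPs (GA-MLPs) propagate node features with fixed linear operators. They are exponentially less expressive than Graph Neural Networks (GNNs), yet often just as accurate. We bound what any predictor can gain over them in node classification, on every graph and up to any fixed additive error. We formalize homophily as total positivity, which allows interactions of any order and strength. Under a homophilous prior, a linear GA-MLP with $O(m)$ random labels matches every predictor that receives $m$ nats of arbitrary information. With no prior at all, one linear GA-MLP learns every labeling of code length $m$ under a homophilous model from $O(m\sqrt{\log m})$ labels. A Reed–Muller construction shows that the factor $\sqrt{\log m}$ is necessary, up to a power of $\log\log m$. For an arbitrary label distribution at relative entropy $\Delta$ from homophily, $\tilde O(m+\Delta)$ labels suffice. The underlying fact is that, for totally positive laws, nonlinear compression is hardly better than principal component analysis.

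## 1 Introduction

A GNN alternates between aggregating over neighbors and applying a nonlinearity. A GA-MLP does all of its aggregation first, with linear operators, and then treats each node separately. Chen, Chen and Bruna (2020) showed that this simplification costs a great deal of expressive power. On rooted graphs, depth-$K$ GNNs induce doubly-exponentially many equivalence classes, and the usual GA-MLPs only poly-exponentially many.

That result leaves its motivating observation unexplained: on many benchmarks the two families perform alike. Chen, Chen and Bruna raised the problem of bounding the *average* error of GA-MLPs. They also observed in community detection that a GA-MLP catches up once it is given the right operator.

In this work, we ask when a right operator exists. We compare a GA-MLP with all predictors at once, and count how many more labels it needs to reach the same risk. The answer is controlled by homophily, with no dependence on the size, degrees or geometry of the graph.

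Our main contributions are:

- Proving that the overhead is a constant factor under every totally positive prior, including those with higher-order interactions, hidden nodes or hard constraints, and under every ferromagnetic Potts model (Theorem 1).
- Determining the overhead for worst-case labelings of code length $m$, which is $\sqrt{\log m}$ up to a power of $\log\log m$ (Theorems 2 and 4).
- Bounding the overhead for every label distribution in terms of its distance to homophily, and showing that it can be exponential when this distance is large (Theorems 3 and 4).

## 2 Related Works

**GA-MLP-type models.** Linear propagation performs well in practice (Wu et al., 2019; Rossi et al., 2020; Huang et al., 2021). It is optimal in Gaussian models, whose posterior means are linear (Jia and Benson, 2022). For discrete labels, the value of nonlinearity and depth has been studied on contextual stochastic block models (Wei et al., 2022; Baranwal et al., 2023; Baranwal, 2026). For labelings with a small edge cut, nearest-neighbor rules have worst-case guarantees (Herbster et al., 2008). Our results assume neither a random graph model nor pairwise interactions.

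**Linear versus nonlinear reconstruction.** For the symmetric Ising model on a tree, linear statistics reconstruct the root down to the optimal threshold (Evans et al., 2000). This fails for asymmetric and many-state ferromagnetic channels (Mossel, 2001; Mossel and Peres, 2003). It is therefore essential below that test and training nodes have the same distribution. Galicza and Pete (2024) study when sparse subsets of a spin system carry information about global functions, and compare the magnetization with other statistics. Proposition 1 is analogous to the slicing theorem (Klartag and Lehec, 2025), by which covariance controls entropy for log-concave laws.

**Tools.** El Alaoui et al. (2023) combined stochastic localization with the FKG inequality to bound traces of covariance matrices, and Lemma 1 is in that spirit. The entropy inequality in Lemma 2 is an entropic form of the inequality of Rinott and Saks (1993) and Aharoni and Keich (1996). Its coupling proof follows the approach of Gozlan et al. (2019). Appendix D uses the extension of Lovász (1983), Gaussian interpolation (Kahane, 1986), and logistic perturbations as in Shpakova and Bach (2016).

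## 3 Background

### 3.1 Notations

Let $G=(V,E)$ be a fixed finite graph and $\nu$ any probability distribution on $V$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H=L^2(\nu)$. The labels are $y\in[q]^V$, and $\sigma^a\in\{0,1\}^V$ is the indicator of class $a$. Its mean is $p^a$ and its covariance operator on $\mathcal H$ is $\Sigma_a$.

The *risk* of a prediction $f=(f^a)_{a\in[q]}$ is the Brier score at a test node drawn from $\nu$,
$$\mathcal R(f)=\sum_a\mathbb E\|f^a-\sigma^a\|^2 .$$
For a single binary labeling $\sigma$ we use $\mathbb E\|f-\sigma\|^2$. By *$M$ random labels* we mean the labels of nodes $x_1,\dots,x_M$ drawn i.i.d. from $\nu$, independently of $y$. Entropy $H$, relative entropy $\mathrm{KL}$ and mutual information $I$ are measured in nats.

### 3.2 GNNs and GA-MLPs

Our competitor is any function $f(Z)$ of any observation $Z$ with $I(y;Z)\le m$. It may know the graph and the law of $y$. This covers GNNs and graph transformers of any size. The observation may consist of noisy node features, or of $m/\log q$ labels, even adaptively chosen ones.

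A GA-MLP with operators $\omega_1,\dots,\omega_K$ maps node features $X$ to $\rho([\omega_1\varphi(X),\dots,\omega_K\varphi(X)])$, where $\varphi$ and $\rho$ act node-wise. Here the feature of a node consists of a constant and its counts of training labels in each class. Let $\kappa(x)=\#\{l:x_l=x\}/(M\nu(x))$. Our main model is the Wiener filter
$$f^a_M=p^a+\omega_a\big(\kappa\cdot(\sigma^a-p^a)\big),\qquad \omega_a=\Sigma_a(\Sigma_a+M^{-1})^{-1}. \tag{1}$$
This is a GA-MLP with linear $\varphi$ and $\rho$. Its operators do not depend on which nodes are labeled. They are equivariant functions of the graph whenever $\nu$ and the prior are.

For a fixed $h:V\to[-1,1]$ and a unit vector $\phi$, the variable $\langle\phi,\kappa h\rangle=\frac1M\sum_l\phi(x_l)h(x_l)$ has mean $\langle\phi,h\rangle$ and variance at most $1/M$. Hence every self-adjoint $\omega$ satisfies
$$\mathbb E\|\omega(\kappa h)-h\|^2\le\|h-\omega h\|^2+\operatorname{tr}(\omega^2)/M. \tag{2}$$
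Writing $\lambda_{a,1}\ge\lambda_{a,2}\ge\dots$ for the eigenvalues of $\Sigma_a$, we obtain
$$\mathcal R(f_M)\le\mathcal L(M):=\sum_{a,j}\frac{\lambda_{a,j}}{1+M\lambda_{a,j}}. \tag{3}$$

### 3.3 Homophily

A law $\mu$ on $\{0,1\}^V$ is *totally positive*, or log-supermodular, if
$$\mu(\sigma\vee\sigma')\,\mu(\sigma\wedge\sigma')\ge\mu(\sigma)\,\mu(\sigma')\qquad\text{for all }\sigma,\sigma'.$$
For strictly positive $\mu$, this says that any two labels are nonnegatively correlated given all the others. The property is preserved by pointwise products and by marginalization (Karlin and Rinott, 1980). It implies that all covariances between coordinates are nonnegative (Fortuin et al., 1971).

We call a law on $[q]^V$ *homophilous* if every $\sigma^a$ is totally positive. For $q=2$, this includes $\mu\propto e^{-F}$ for every submodular energy $F$, such as a weighted graph or hypergraph cut with arbitrary node biases. For every $q$, it includes all ferromagnetic Potts models (Appendix A).

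## 4 Label Complexity under Homophilous Priors

A posterior mean based on $m$ nats can range over $e^m$ orthogonal directions. Under total positivity it essentially uses only $O(m)$, as we prove in Appendix C.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $\sigma$ be totally positive, $m\ge1$ and $\varepsilon\in(0,1)$. Then there is a subspace $\mathcal U\subseteq\mathcal H$ of dimension at most $Cm\varepsilon^{-23}$ such that*
$$\mathbb E\operatorname{dist}\big(\mathbb E[\sigma\mid Z],\,\mathcal U\big)^2\le\varepsilon\qquad\text{for every $Z$ with } I(\sigma;Z)\le m .$$

To see the idea, reveal $\sigma$ gradually through Gaussian noise. At signal level $s$, the posterior mean moves mostly in $O(s)$ directions, but these directions may depend on the data. If they varied a lot, $k$ independent replicas would use nearly orthogonal directions, and a superposition of the replicas would carry information about all of them. Total positivity lets us build such a superposition that contains no more information than a single replica. So the directions must be essentially fixed.

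**Theorem 1.** *Let $y$ be homophilous, $m\ge1$ and $\varepsilon\in(0,1)$. If $M\ge C(q/\varepsilon)^{24}m$, with $C$ an absolute constant, then every predictor $f(Z)$ with $I(y;Z)\le m$ satisfies*
$$\mathcal R(f_M)\le\mathcal L(M)\le\mathcal R(f)+\varepsilon .$$

The factor must depend on $\varepsilon$. A random threshold on a long path is totally positive and can be described to error $e^{-\Omega(m)}$ with $m$ nats, while its covariance eigenvalues decay only polynomially (compare Wagner and Ballé, 2020).

At most training sizes, no additional labels are needed.

**Corollary 1.** *Let $y$ be homophilous and $\varepsilon\in(0,1)$. For all but $O(\varepsilon^{-1}\log(2q/\varepsilon))$ values of $M\in\{1,2,4,\dots\}$, the risk of $f_M$ is within $2\varepsilon$ of the Bayes risk given the same $M$ labels. For these $M$, the accuracy of $\arg\max_a f_M^a$ is within $2\sqrt\varepsilon$ of the Bayes accuracy.*

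Both statements are proved in Appendix E.

## 5 Label Complexity beyond Homophilous Priors

Theorem 1 assumes that the labels are sampled from the homophilous model. We now use the model only as a measure of simplicity. This needs a different argument, given in Appendix D.

**Proposition 2.** *Let $\mu$ be totally positive, $m\ge16$ and $\varepsilon\in(0,1)$. Let $\pi$ be a random law on $\{0,1\}^V$ with mean vector $v_\pi$, and suppose that $\mathbb E\,\mathrm{KL}(\pi\|\mu)\le m$. Then there is a deterministic subspace $\mathcal U$ with $\mathbb E\operatorname{dist}(v_\pi,\mathcal U)^2\le\varepsilon$ and*
$$\dim\mathcal U\le C_\varepsilon\, m\log m\log\log m .$$
*If $\pi$ is always a point mass, then one can take $\dim\mathcal U\le C_\varepsilon\, m\sqrt{\log m}$. The constant depends only on $\varepsilon$.*

Consider first the labelings of code length at most $m$,
$$\mathcal C(\mu,m)=\{\sigma:\mu(\sigma)\ge e^{-m}\}.$$
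There are at most $e^m$ of them, so searching for a consistent one learns this class from $O(m/\varepsilon)$ labels. A single linear operator does almost as well.

**Theorem 2.** *Let $\mu$ be totally positive, $m\ge16$ and $\varepsilon\in(0,1)$. There is an operator $\omega$ such that, for $M\ge C_\varepsilon\,m\sqrt{\log m}$ and for every fixed labeling $\sigma\in\{0,1\}^V$,*
$$\mathbb E\|\omega(\kappa\sigma)-\sigma\|^2\le\min_{\sigma'\in\mathcal C(\mu,m)}\|\sigma'-\sigma\|^2+\varepsilon .$$

Next, let $y$ have an arbitrary law. Define its *distance to homophily* by
$$\Delta=\max_a\ \inf_{\mu\text{ totally positive}}\mathrm{KL}\big(\mathrm{law}(\sigma^a)\,\|\,\mu\big).$$

**Theorem 3.** *Let $y$ have any law, let $I(y;Z)\le m$, and put $\bar m=m+\Delta+16$. If $M\ge C_{\varepsilon,q}\,\bar m\log\bar m\log\log\bar m$, then $\mathcal R(f_M)\le\mathcal R(f)+\varepsilon$ for every predictor $f(Z)$.*

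These two theorems are also proved in Appendix E. Thus a GNN can have a large advantage over the best GA-MLP only on a task that is far from every homophilous model. One example, analyzed in Appendix F, shows both that such tasks exist and that the constant factor of Theorem 1 does not extend to this section.

**Theorem 4.** *For infinitely many $n$, there are a graph, a distribution $\nu$ uniform on $n$ of its nodes, and a family $\mathcal A$ of binary labelings such that the following hold for $\sigma$ uniform on $\mathcal A$.*

1. *For each $\varepsilon\in(0,1)$, a GNN of constant width and depth $O(\log\log n)$ recovers $\sigma$ with probability at least $1-\varepsilon$ from $\lceil\log_2(n/\varepsilon)\rceil+1$ random labels.*
2. *With at most $n/4$ random labels, every predictor that is affine in the labels has risk at least $1/10$. So does every GA-MLP with any $\varphi,\rho$ and any number of equivariant operators that depend only on the graph.*
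3. *$\mathcal A\subseteq\mathcal C(\mu,m)$ for a totally positive $\mu$ and some $m=\Theta\big(n(\log\log n)^{3/2}/\sqrt{\log n}\big)$.*

By parts 2 and 3, Theorem 2 requires $\Omega\big(m\sqrt{\log m}/(\log\log m)^{3/2}\big)$ labels. Since $\Delta\le m$ in this example, the same lower bound applies to Theorem 3.

## 6 Conclusions

We have bounded the advantage of nonlinear propagation, measured in labels. It is a constant factor for typical labelings of a homophilous model, and essentially $\sqrt{\log m}$ for worst-case labelings. It can be exponential without homophily. This reconciles the expressive gap between GNNs and GA-MLPs with their similar accuracy on homophilous data.

The results have limits. The constants are large, and the operators depend on the model and need not be powers of the adjacency matrix. Our notion of homophily is stronger than a high fraction of same-class edges. For example, the posterior of a stochastic block model is not totally positive, because non-edges repel. When node features carry $\Theta(|V|)$ nats, the bounds are useful only after conditioning on the features, and the operators then depend on them. Finally, the correct factor in Theorem 3 remains open between roughly $\sqrt{\log\bar m}$ and $\log\bar m$.

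## A Potts models are homophilous

This fact is known (Chayes, 1996), and we include the short proof. Let
$$\mathbb P(y)\propto\exp\Big(\sum_{e=uv}J_e\mathbf 1\{y_u=y_v\}\Big),\qquad J\ge0 .$$
Let $\mathcal Z(K)$ be the partition function of the $(q-1)$-state model on $V$ with couplings $K\ge0$. Let $J^T$ denote $J$ with all edges not contained in $T$ set to zero. The probability that class $a$ occupies exactly the set $S$ is proportional to
$$\exp\Big(\sum_eJ^S_e\Big)\,(q-1)^{-|S|}\,\mathcal Z(J^{V\setminus S}).$$
The function $\log\mathcal Z$ is increasing. Its second derivatives are covariances of agreement indicators, which are nonnegative (Ginibre, 1970). Moreover $J^{T\cap T'}=J^T\wedge J^{T'}$ and $J^{T\cup T'}\ge J^T\vee J^{T'}$. So each of the three factors is log-supermodular in $S$. $\square$

## B Additional notations

**Sequential sampling.** Order the coordinates, and let $U=(U_x)$ be i.i.d. uniform on $[0,1]$. For a law $\pi$ on binary vectors, define $S=S(\pi,U)$ recursively by
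$$S_x=\mathbf 1\{U_x\le p_x\},\qquad p_x=\pi(\sigma_x=1\mid\sigma_{<x}=S_{<x}).$$
Then $S\sim\pi$ and $H(\pi)=\sum_x\mathbb E\,h(p_x)$, where $h$ is the binary entropy function.

**Gaussian observations.** Let $Y_t=t\sigma+W_t$, where $W$ is an independent standard Brownian motion in $\mathcal H$. Let $v_t$ and $\Gamma_t$ be the mean and covariance operator of $\sigma$ given $Y_t$. Note that $\operatorname{tr}\Gamma_t\le1/4$. We use two standard identities. First, for a standard Brownian motion $B$ adapted to the observations (El Alaoui and Montanari, 2022),
$$dv_t=\Gamma_t\,dB_t. \tag{4}$$
Second (Guo et al., 2005),
$$I(\sigma;Y_t)=\tfrac12\int_0^t\mathbb E\|\sigma-v_u\|^2du\le t/8. \tag{5}$$
Suppose that $(\sigma,Z)$ is independent of $W$. Then $I(\sigma;Y_t)-I(\sigma;Y_t\mid Z)=I(Z;Y_t)\le I(\sigma;Z)$. Applying (5) with and without conditioning on $Z$ gives
$$\int_0^\infty\mathbb E\big\|\mathbb E[\sigma\mid Y_t,Z]-v_t\big\|^2dt\le2I(\sigma;Z). \tag{6}$$

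## C Proof of Proposition 1

Throughout this appendix, $\sigma\sim\mu$ is totally positive.

**Lemma 1.** *For $s>0$, we have $\mathbb E\operatorname{tr}\Gamma_s^2\le\frac1{4s}$ and $\int_s^\infty\mathbb E\operatorname{tr}\Gamma_t^3\,dt\le\frac1{4s}$.*

*Proof of Lemma 1.* The posterior is $\mu$ times a product of one-node factors, so it is totally positive. Hence the kernel $\Gamma_t(x,x')=\operatorname{Cov}(\sigma_x,\sigma_{x'}\mid Y_t)$ takes values in $[0,1/4]$. Bounding one factor in each trace by $1/4$ gives
$$\operatorname{tr}\Gamma_t^2\le\tfrac14\langle\mathbf 1,\Gamma_t\mathbf 1\rangle,\qquad\operatorname{tr}\Gamma_t^3\le\tfrac14\|\Gamma_t\mathbf 1\|^2 .$$
The estimator $\langle\mathbf 1,Y_s\rangle/s$ of $\langle\mathbf 1,\sigma\rangle$ has mean squared error $1/s$. Together with (4), this yields
$$\int_s^\infty\mathbb E\|\Gamma_t\mathbf 1\|^2dt\le\mathbb E\operatorname{Var}(\langle\mathbf 1,\sigma\rangle\mid Y_s)=\mathbb E\langle\mathbf 1,\Gamma_s\mathbf 1\rangle\le1/s.\qquad\square$$

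**Lemma 2.** *Let $(\sigma^i,Z^i)_{i\le k}$ be independent copies of $(\sigma,Z)$. There is a binary vector $T$, a function of $\vec Z=(Z^1,\dots,Z^k)$ and of an independent seed $\zeta$, such that*

- *(a) $\mathbb E[T\mid\vec Z]=\frac1k\sum_i\mathbb E[\sigma^i\mid Z^i]$;*
- *(b) $I(\vec Z;T)\le I(\sigma;Z)$;*
- *(c) $\mathbb E\|T-\mathbb E[T\mid\zeta]\|^2\le k^{-1/2}$.*

*Proof of Lemma 2.* Let $\pi^i$ be the law of $\sigma^i$ given $Z^i$. Set $S^i=S(\pi^i,U)$, using the same $U$ for all $i$. Define the level sets
$$T^j_x=\mathbf 1\Big\{\sum_iS^i_x\ge j\Big\},\qquad j\in[k].$$
Take $J$ uniform on $[k]$, and put $\zeta=(U,J)$ and $T=T^J$. Part (a) follows from $\sum_jT^j=\sum_iS^i$.

For (b), condition on $\vec Z$. The $T^j$ arise from the $S^i$ by a sorting network, each step of which replaces two vectors by their join and meet. Total positivity therefore gives $\prod_j\mu(T^j)\ge\prod_i\mu(S^i)$.

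Also $T^j_x=\mathbf 1\{U_x\le p_x^{(j)}\}$, where $p_x^{(j)}$ is the $j$th largest of $p_x^1,\dots,p_x^k$. Since $T^j_{<x}$ is a function of $U_{<x}$,
$$\sum_jH(T^j)\ge\sum_{j,x}H(T^j_x\mid U_{<x})=\sum_{j,x}\mathbb E\,h(p_x^{(j)})=\sum_iH(\pi^i).$$
These two inequalities give $\sum_j\mathrm{KL}(\mathrm{law}(T^j\mid\vec Z)\|\mu)\le\sum_i\mathrm{KL}(\pi^i\|\mu)$. By convexity of relative entropy,
$$I(\vec Z;T)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(T\mid\vec Z)\,\|\,\mu\big)\le\frac1k\sum_i\mathbb E\,\mathrm{KL}(\pi^i\|\mu)=I(\sigma;Z).$$

For (c), condition on $U$ instead. Then $N=\sum_iS^i_x$ is binomial with $k$ trials. With $N'$ an independent copy,
$$\sum_j\operatorname{Var}(T^j_x)=\sum_j\mathbb P(N\ge j>N')=\mathbb E(N-N')_+\le\sqrt k .$$
Divide by $k$ and average over $x$ and $U$. $\square$

**Lemma 3.** *For $s>0$ and $\eta\in(0,1]$, there is a deterministic subspace $\mathcal U$ of dimension at most $s\eta^{-22}$ such that the projection $\Pi$ onto $\mathcal U^\perp$ satisfies*
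$$\int_s^{2s}\mathbb E\operatorname{tr}(\Pi\Gamma_t^2)\,dt\le2\eta .$$

*Proof of Lemma 3.* Set
$$D=\frac s{4\eta},\qquad t'=\frac s{\eta^3},\qquad k=\lceil\eta^{-14}\rceil,\qquad N_0=kD\eta^{-7}.$$
Let $P_t$ project onto the eigenvectors of $\Gamma_t$ with eigenvalue at least $\eta/s$. Its rank is at most $D$.

*Replicas.* Take $k$ independent replicas. Replica $i$ consists of:

- a labeling $\sigma^i\sim\mu$ and its observation process $Y^i$;
- a second observation $Z^i=t'\sigma^i+W'^{\,i}_{t'}$ with independent noise;
- an independent time $t_i$, uniform on $[s,2s]$.

Write $v^i,\Gamma^i,P^i$ for the values of $v_t,\Gamma_t,P_t$ in replica $i$ at time $t_i$. Put $e_i=\sigma^i-v^i$ and $u^i=\mathbb E[\sigma^i\mid Z^i]$. Let $\mathcal F_i$ be generated by the first $i$ replicas, and let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$, $t_i$ and $Y^i_{t_i}$.

Build $T$ from $\vec Z$ by Lemma 2, and let $R=\mathbb E[T\mid\zeta]$. Let $\mathcal U_0$ be spanned by the eigenvectors of $\mathbb E[R\otimes R]$ with eigenvalue above $1/N_0$. Since this operator has trace at most one, $\dim\mathcal U_0\le N_0$. Define
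$$\mathcal U_i=\mathcal U_{i-1}+\operatorname{range}P^i,$$
and let $Q_i$ project onto $\mathcal U_i\cap\mathcal U_{i-1}^\perp$. The $Q_i$ are mutually orthogonal and have rank at most $D$, and $Q_i$ is $\mathcal G_i$-measurable. Every $\mathcal U_i$ has dimension at most $N_0+kD\le s\eta^{-22}$.

We bound $\Xi=\sum_i\mathbb E\langle Q_iT,e_i\rangle$ from both sides.

*Upper bound.* The vector $R$ is independent of the replicas, and the range of $Q_i$ is orthogonal to $\mathcal U_0$. So $\mathbb E\|Q_iR\|^2\le D/N_0$. By orthogonality of the $Q_i$ and Lemma 2(c),
$$\sum_i\mathbb E\|Q_iT\|^2\le2\,\mathbb E\|T-R\|^2+2kD/N_0\le4\eta^7 .$$
Let $b_i=\mathbb E[e_i\mid\mathcal G_i,T]$. Apply (6) to replica $i$ with side information $(\mathcal F_{i-1},T)$. Since $\sigma^i$ is independent of $\mathcal F_{i-1}$, this gives $\mathbb E\|b_i\|^2\le\frac2sI(\sigma^i;T\mid\mathcal F_{i-1})$. By the chain rule, Lemma 2(b) and (5),
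$$\sum_i\mathbb E\|b_i\|^2\le\frac2sI(\mathcal F_k;T)=\frac2sI(\vec Z;T)\le\frac{t'}{4s}=\frac1{4\eta^3}.$$
Since $\Xi=\sum_i\mathbb E\langle Q_iT,b_i\rangle$, the Cauchy–Schwarz inequality gives $\Xi\le\eta^2$.

*Lower bound.* The vector $e_i$ is centered given $\mathcal G_i$ and all the other replicas. Lemma 2(a) therefore gives
$$\Xi=\frac1k\sum_i\mathbb E\langle Q_i(u^i-v^i),Q_ie_i\rangle\ge\frac1{2k}\sum_i\Big(\mathbb E\|Q_ie_i\|^2-\mathbb E\|Q_i(\sigma^i-u^i)\|^2\Big).$$
Let $\tilde u^i=\mathbb E[\sigma^i\mid\mathcal G_i,Z^i]$, which is a posterior mean at signal level $t'+t_i$. By orthogonality and the optimality of conditional means,
$$\mathbb E\|Q_i(\sigma^i-u^i)\|^2\le\mathbb E\|Q_i(\sigma^i-Z^i/t')\|^2+\mathbb E\|\tilde u^i-u^i\|^2\le\frac D{t'}+\frac{2s}{4t'}\le\eta^2 .$$
For the first term we used that the noise in $Z^i$ is independent of $Q_i$. For the second we used (4) and Lemma 1. Comparing the two bounds on $\Xi$, we find an index $i$ with
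$$\mathbb E\operatorname{tr}(Q_i\Gamma^i)=\mathbb E\|Q_ie_i\|^2\le3\eta^2 .$$

*Choice of the subspace.* On the range of $P^i$, the projection onto $\mathcal U_{i-1}^\perp$ agrees with $Q_i$. Also $\mathcal U_{i-1}$ is independent of replica $i$. So some realization $\mathcal U$ of $\mathcal U_{i-1}$ satisfies
$$\int_s^{2s}\mathbb E\operatorname{tr}(\Pi\Gamma_tP_t)\,dt\le3\eta^2s .$$
Expand in the eigenbasis of $\Gamma_t$, and apply Cauchy–Schwarz to the eigenvalues that are at least $\eta/s$:
$$\operatorname{tr}(\Pi\Gamma_t^2)\le\frac\eta{4s}+\big(\operatorname{tr}(\Pi\Gamma_tP_t)\big)^{1/2}\big(\operatorname{tr}\Gamma_t^3\big)^{1/2}.$$
Take expectations and integrate. By Cauchy–Schwarz and Lemma 1, the result is at most $\eta/4+\sqrt3\,\eta/2\le2\eta$. $\square$

We now prove the proposition. Put $t=4m/\varepsilon$. For $j\ge1$, apply Lemma 3 with
$$s_j=2^{-j}t,\qquad\eta_j=2^{-j/44}\varepsilon/256 .$$
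Let $\mathcal U$ be spanned by $v_0$ and all the resulting subspaces. Its dimension is at most $1+\sum_js_j\eta_j^{-22}=O(m\varepsilon^{-23})$. Let $\Pi$ project onto $\mathcal U^\perp$. By (4), for every $u\le t$,
$$\mathbb E\|\Pi v_u\|^2\le\sum_j2\eta_j\le\varepsilon/2 .$$
Given $Z$, inequality (6) provides $u\le t$ with $\mathbb E\|\mathbb E[\sigma\mid Y_u,Z]-v_u\|^2\le2m/t=\varepsilon/2$. By Jensen's inequality and orthogonality,
$$\mathbb E\|\Pi\,\mathbb E[\sigma\mid Z]\|^2\le\mathbb E\|\Pi\,\mathbb E[\sigma\mid Y_u,Z]\|^2\le\mathbb E\|\Pi v_u\|^2+\varepsilon/2\le\varepsilon.\qquad\square$$

## D Proof of Proposition 2

Fix a small $\delta>0$. Let $n=\lceil C(\delta)\,m\sqrt{\log m}\rceil$ in the point-mass case, and $n=\lceil C(\delta)\,m\log m\log\log m\rceil$ in general, where $C(\delta)$ is sufficiently large.

Fix nodes $x_1,\dots,x_n$, with repetitions allowed. Read off their labels and flip each independently with probability $1/4$. This maps $\mu$ and $\pi$ to laws $\mu'$ and $\pi'$ on $\{0,1\}^n$. The law $\mu'$ is totally positive, and $\mathbb E\,\mathrm{KL}(\pi'\|\mu')\le m$. Under both laws, every conditional probability of one coordinate given others lies in $[1/4,3/4]$.

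Let $\mathcal K$ be the Hilbert space of square-integrable functions of the random law $\pi$. For fixed $U$, let $s_l\in\mathcal K$ be the function $\pi\mapsto S_l(\pi',U)$ minus its mean, and put $s_0=0$. The key step shows that most of these vectors are close to an earlier one.

**Lemma 4.** *For every choice of $x_1,\dots,x_n$, we have $\mathbb E_U\sum_{l=1}^n\min_{0\le l'<l}\|s_l-s_{l'}\|_{\mathcal K}\le5\delta n$.*

*Proof of Lemma 4.* Take $k=\lceil24\delta^{-4}\log(n+1)\rceil$ and independent copies $\pi^1,\dots,\pi^{2k}$ of $\pi'$. Let $S^i=S(\pi^i,U)$, and define
$$z^0=\frac1{2k}\sum_{i=1}^{2k}S^i,\qquad a_l=\frac1{\sqrt k}\big(S_l^i-S_l^{k+i}\big)_{i\le k}\in\mathbb R^k,\qquad a_0=0 .$$
Call $l\ge1$ *new* if $|a_l-a_{l'}|\ge2\delta$ for all $0\le l'<l$. Let $\alpha$ be the expected fraction of new indices.

Given $U$, the quantity $|a_l-a_{l'}|^2$ is an average of $k$ i.i.d. variables in $[0,4]$ with mean $2\|s_l-s_{l'}\|_{\mathcal K}^2$. By Hoeffding's inequality, $\|s_l-s_{l'}\|_{\mathcal K}\le|a_l-a_{l'}|+\delta$ for all pairs, except with probability $1/(n+1)\le\delta$. Each minimum in the lemma is at most $\|s_l\|_{\mathcal K}\le1$. So it suffices to prove that $\alpha\le\delta$.

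*A cost functional.* Let $\ell(u)=\log\frac{1-u}u$, and set
$$\Psi(\sigma)=-\log\mu'(\sigma)-\sum_l\ell(U_l)\sigma_l .$$
Since $\int_0^p\ell=h(p)$, we have $\mathbb E\Psi(S^i)=\mathbb E\,\mathrm{KL}(\pi'\|\mu')\le m$.

Call a random vector *adapted* if its $l$th coordinate depends only on $U_{\le l}$ and on randomness independent of $U$. For an adapted binary vector $\sigma$, let $c_l$ be the probability under $\mu'$ of a one at $l$, given the prefix $\sigma_{<l}$. Then
$$\Psi(\sigma)=\sum_l\big[-\log(1-c_l)+\sigma_l\,(\ell(c_l)-\ell(U_l))\big].$$
If $\sigma_l$ is replaced by $\mathbf 1\{U_l\le c_l\}$, the $l$th term has mean zero. Since $\ell'\le-4$, it follows that
$$\mathbb E\Psi(\sigma)\ge4\sum_l\mathbb E\Big[|c_l-U_l|\,\mathbf 1\big\{\sigma_l\ne\mathbf 1\{U_l\le c_l\}\big\}\Big]. \tag{7}$$

For fixed $U$, the function $\Psi$ is submodular. Its Lovász extension $\Phi:\mathbb R^n\to\mathbb R$ has the following standard properties (Lovász, 1983):

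- It is convex and submodular, and its derivative in the direction $\mathbf 1$ is constant.
- On $[0,1]^n$, it equals $\int_0^1\Psi(\mathbf 1\{z>\theta\})\,d\theta$.
- Its partial derivatives are one-coordinate increments of $\Psi$.

In particular, $\Phi$ is $3$-Lipschitz in coordinate $l$ whenever $U_l\in[1/4,3/4]$. At all other coordinates $a_l=0$, and the perturbations below vanish.

*A cheap perturbation.* Fix $R\ge2$ and put $\tau=1/(2R\sqrt k)$. Let $g\in\mathbb R^k$ be an independent standard Gaussian vector, and set $X_l=g\cdot a_l$. Define $\bar X$ in the same way after clipping each $g_i$ to $[-R,R]$.

The vector $z^0+\tau\bar X$ is a convex combination of the $S^i$, with weights that depend only on $g$. Hence $\mathbb E\Phi(z^0+\tau\bar X)\le m$. Clipping changes a standard Gaussian by a centered variable of variance at most $e^{-R^2/2}$. Since $|a_l|\le1$,
$$\mathbb E\Phi(z^0+\tau X)\le m+3\tau ne^{-R^2/4}.$$

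*Comparison with independent noise.* Let $\xi_1,\dots,\xi_n$ be further independent standard Gaussians, and set
$$X'_l=\sum_{b\text{ new}}\xi_b\,(\delta-|a_l-a_b|)_+ .$$
Only indices $b\le l$ contribute, and $X'_l=\delta\xi_l$ if $l$ is new. The bumps are $1$-Lipschitz and their centers are at least $2\delta$ apart. Therefore, given $U$ and the $\pi^i$,
$$\gamma'_{ll'}:=\mathbb E(X'_l-X'_{l'})^2\le|a_l-a_{l'}|^2=\mathbb E(X_l-X_{l'})^2=:\gamma_{ll'} .$$
After mollification, the Hessian of $\Phi$ has nonpositive off-diagonal entries and zero row sums. Gaussian integration by parts then gives
$$\frac d{dr}\,\mathbb E\Phi\big(z^0+\tau\sqrt r\,X+\tau\sqrt{1-r}\,X'\big)=\frac{\tau^2}4\sum_{l\ne l'}(\gamma_{ll'}-\gamma'_{ll'})\,\mathbb E[-\partial_{ll'}\Phi]\ge0 .$$
Removing the mollification, we may replace $X$ by $X'$ without increasing the expected cost. Clip each $\xi_b$ to $[-R,R]$ to obtain $\bar X'$, and let $z=z^0+\tau\bar X'$. Then
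$$\mathbb E\Phi(z)\le m+6\tau ne^{-R^2/4}. \tag{8}$$
If $\bar X'_l\ne0$, then $|a_l|\ge\delta$, so $z^0_l\in[\delta^2/2,1-\delta^2/2]$. Also $\tau|\bar X'_l|\le\delta/(2\sqrt k)\le\delta^2/2$. Thus $z\in[0,1]^n$, and $z$ is adapted.

*Independent noise is expensive.* Put $w=\tau\delta$, and apply (7) to each level set $\mathbf 1\{z>\theta\}$. Fix $l$ and condition on the $\pi^i$, on $U_{<l}$ and on $\xi_{<l}$. This fixes $c_l=c_l(\theta)$. Let $\alpha_l$ be the conditional probability that $l$ is new. Let $A_l(\theta)$ be the set of values of $U_l$ for which $l$ is new and $|z_l^0-\theta|<w$. Then
$$\int_0^1|A_l(\theta)|\,d\theta=2w\alpha_l .$$
When $U_l\in A_l(\theta)$, the fresh variable $\xi_l$ gives each value of $\mathbf 1\{z_l>\theta\}$ probability at least $\mathbb P(\xi_l>1)\ge1/8$. Moreover $\int_A|c-u|\,du\ge|A|^2/4$ for every set $A$ and number $c$. Hence
$$\mathbb E\Phi(z)\ge\frac18\sum_l\mathbb E\int_0^1|A_l(\theta)|^2d\theta .$$
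By Cauchy–Schwarz, the integral is at least $4w^2\alpha_l^2$.

In the point-mass case we can do better. All sampling probabilities equal $1/4$ or $3/4$, so $z_l^0$ takes a single value on the event that $l$ is new. Then $A_l(\theta)$ is empty outside an interval of length $2w$, and the integral is at least $2w\alpha_l^2$.

Thus $\mathbb E\Phi(z)\ge n\alpha^2w^j/4$, with $j=1$ for point masses and $j=2$ in general. Comparing with (8),
$$\alpha^2\le\frac{4m}{nw^j}+\frac{24e^{-R^2/4}}{\delta w^{j-1}},\qquad\text{where }\ \frac1w=\frac{2R\sqrt k}\delta=O_\delta\big(R\sqrt{\log n}\big).$$
The second term is at most $\delta^2/2$ for a suitable $R=O_\delta(1)$ if $j=1$, and for a suitable $R=O_\delta(\sqrt{\log\log n})$ if $j=2$. Our choice of $n$ then makes the first term at most $\delta^2/2$. $\square$

We now prove the proposition. Joining each $s_l$ to its nearest predecessor gives a tree of expected length at most $5\delta n$. A closed walk around the tree has twice its length. So a maximal $\sqrt\delta$-separated subset of $\{s_0,\dots,s_n\}$ containing $s_0$ spans a space of expected dimension at most $10\sqrt\delta\,n$. Every $s_l$ lies within $\sqrt\delta$ of this space.

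For $x\in V$, let $r_x\in\mathcal K$ be the function $\pi\mapsto v_\pi(x)$ minus its mean. Then $r_{x_l}=2\,\mathbb E_Us_l$. Take $L=\lceil\delta^{-1/4}\rceil$ independent copies of $U$, and let $\mathcal W$ be the sum of the $L$ resulting spaces. Approximating $\mathbb E_U$ by the average over these copies gives
$$\mathbb E\operatorname{dist}(r_{x_l},\mathcal W)^2\le2/L+8\delta,\qquad\mathbb E\dim\mathcal W\le20\delta^{1/4}n,\qquad\dim\mathcal W\le Ln .$$

Now draw $x_1,\dots,x_n$ i.i.d. from $\nu$. Let $\Lambda=\mathbb E_{x\sim\nu}\,r_x\otimes r_x$, and let $\hat\Lambda$ be its empirical version. Then $\mathbb E\hat\Lambda=\Lambda$ and $\mathbb E\|\hat\Lambda-\Lambda\|_{\mathrm{HS}}^2\le1/n$. The population mean of $\operatorname{dist}(r_x,\mathcal W)^2$ exceeds its empirical mean by at most
$$\operatorname{tr}(\Lambda-\hat\Lambda)+\sqrt{\dim\mathcal W}\,\|\hat\Lambda-\Lambda\|_{\mathrm{HS}} ,$$
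whose expectation is $O(\delta^{1/8})$. So some fixed $\mathcal W$ of dimension at most $Ln$ satisfies $\mathbb E_{x\sim\nu}\operatorname{dist}(r_x,\mathcal W)^2=O(\delta^{1/8})$.

In other words, the kernel $(x,\pi)\mapsto r_x(\pi)$ has an approximation of rank at most $Ln$ with this mean squared error. The $x$-side factors of this approximation, together with $\mathbb Ev_\pi$, span the required subspace of $\mathcal H$. It remains to choose $\delta$ small in terms of $\varepsilon$. $\square$

## E Proofs of Theorems 1–3 and Corollary 1

*Theorems 1 and 3.* Fix a class $a$. Put $v=\mathbb E[\sigma^a\mid Z]$ and $\varepsilon'=\varepsilon/(2q)$. Suppose that a subspace $\mathcal U$ of dimension $N$ satisfies $\mathbb E\operatorname{dist}(v,\mathcal U)^2\le\varepsilon'$, and let $\Pi$ project onto $\mathcal U^\perp$. Then
$$\sum_{j>N}\lambda_{a,j}\le\operatorname{tr}(\Pi\Sigma_a)\le\mathbb E\|\Pi\sigma^a\|^2=\mathbb E\|\Pi(\sigma^a-v)\|^2+\mathbb E\|\Pi v\|^2\le\mathbb E\|f^a-\sigma^a\|^2+\varepsilon' .$$
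The first $N$ terms for class $a$ in (3) contribute at most $N/M$. So $\mathcal L(M)\le\mathcal R(f)+\varepsilon$ as soon as $M\ge N/\varepsilon'$ for every class.

For Theorem 1, Proposition 1 supplies $N=O(m(q/\varepsilon)^{23})$.

For Theorem 3, choose a totally positive $\mu$ with $\mathrm{KL}(\mathrm{law}(\sigma^a)\|\mu)\le\Delta+1$. Let $\pi$ be the law of $\sigma^a$ given $Z$. Then
$$\mathbb E\,\mathrm{KL}(\pi\|\mu)=I(\sigma^a;Z)+\mathrm{KL}(\mathrm{law}(\sigma^a)\|\mu)\le\bar m ,$$
and Proposition 2 supplies $N$. $\square$

*Corollary 1.* A sample of $M$ labels carries at most $M\log q$ nats. By Theorem 1, the Bayes risk given this sample is at least $\mathcal L(2^bM)-\varepsilon$, for an integer $b=O(\log(2q/\varepsilon))$. So the excess risk of $f_M$ is at most $\mathcal L(M)-\mathcal L(2^bM)+\varepsilon$.

The function $\mathcal L$ is nonincreasing and takes values in $[0,1]$. The differences $\mathcal L(M)-\mathcal L(2^bM)$ therefore sum to at most $b$ over dyadic $M$, and at most $b/\varepsilon$ of them exceed $\varepsilon$.

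The excess risk equals the mean squared distance from $f_M(x)$ to the vector of posterior class probabilities. Taking the arg max loses at most $\sqrt2$ times that distance in accuracy. $\square$

*Theorem 2.* We may assume that $\mathcal C=\mathcal C(\mu,m)$ is nonempty. Put $\varepsilon'=(\varepsilon/6)^2$. Proposition 2 shows that every distribution on $\mathcal C$ admits an orthogonal projection $P$ of rank at most $N=C_{\varepsilon'}m\sqrt{\log m}$ with $\mathbb E\langle\sigma',\sigma'-P\sigma'\rangle\le\varepsilon'$.

This expression is affine in the distribution and in $P$. By the minimax theorem, there is a single operator $0\preceq\omega\preceq\mathrm{Id}$ with $\operatorname{tr}\omega\le N$ such that
$$\langle\sigma',\sigma'-\omega\sigma'\rangle\le\varepsilon'\qquad\text{for all }\sigma'\in\mathcal C .$$
Hence $\|\sigma'-\omega\sigma'\|\le\varepsilon/6$, and $\|\sigma-\omega\sigma\|\le\|\sigma-\sigma'\|+\varepsilon/6$ for every $\sigma$. Now apply (2) with $M\ge2N/\varepsilon$. $\square$

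## F Proof of Theorem 4

Let $j\ge3$ be odd, and put $L=\lceil\log_2j\rceil$, $d=jL$ and $n=2^d$. The graph is the incidence graph between the points of $\mathbb F_2^d$ and its affine planes, which are the four-point sets with sum zero. Let $\nu$ be uniform on the points. Let $\mathcal A$ consist of the affine functions $\mathbb F_2^d\to\mathbb F_2$, with label $0$ on all plane nodes.

*Part 1.* A sample of $M$ points fails to span $\mathbb F_2^d$ affinely with probability at most $2^{d-M+1}\le\varepsilon$. Otherwise, every point is a sum of an odd number, at most $d+1$, of labeled points.

Mark the labeled points as known, and alternate two layers. In the first, a node with exactly three known neighbors computes the parity of their labels. In the second, an unknown node adopts such a value from a neighbor and becomes known. Both layers use sum aggregation and constant width.

After $r$ such rounds, every sum of an odd number, at most $3^r$, of labeled points is known. Indeed, split the sum into three odd groups of size at most $3^{r-1}$. Either two partial sums coincide, in which case the total equals the third, or the three partial sums and the total form a plane. So depth $2\lceil\log_3(d+1)\rceil$ suffices.

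*Part 2.* The point labels are uniform and pairwise independent. Given the sample locations, an affine predictor therefore has error at least $1/4$ at each unlabeled point. Its risk is at least $3/16$.

Now consider a GA-MLP. The affine group acts on the graph by automorphisms and is $2$-transitive on the points. So an equivariant operator has equal entries at all pairs of distinct points, and its rows indexed by points have equal sums over the planes. All unlabeled points therefore receive the same augmented features and the same output $c$.

If $\sigma$ is nonconstant on the points, at least $n/4$ unlabeled points carry each label. The loss is then at least $(c^2+(1-c)^2)/4\ge1/8$. The risk is at least $(1-1/n)/8\ge1/10$.

*Part 3.* Let $r=(j-1)/2$. Let $\mathcal P$ be the Reed–Muller code of polynomials of degree at most $r$ on $\mathbb F_2^j$, which has dimension $2^{j-1}$. For $S\subseteq\mathbb F_2^j$, let $\operatorname{rk}(S)$ be the dimension of the restriction of $\mathcal P$ to $S$. Define the submodular function
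$$F(S)=\operatorname{rk}(S)+\operatorname{rk}(S^c)-2^{j-1}.$$
We need three of its properties.

1. $F(S)$ is the codimension in $\mathcal P$ of $\{f\in\mathcal P:f\mathbf 1_S\in\mathcal P\}$. Over $\mathbb F_2$, this gives $F(S\triangle S')\le F(S)+F(S')$.
2. If $S$ is an affine hyperplane, then $F(S)=\binom{j-1}{r}\le2^{j-1}/\sqrt j$. Also $F(\emptyset)=F(\mathbb F_2^j)=0$.
3. Let $B$ be the Hamming ball of radius $r$ around $0$. Its complement is also a ball of radius $r$, and restricting $\mathcal P$ to either ball is a bijection onto the functions on that ball. Hence $F(S)=|S|$ for all $S\subseteq B^c$.

Fix $S\cap B$, and let $S_0$ minimize $F$ among the sets with this intersection. Properties 1 and 3 give $|S\triangle S_0|=F(S\triangle S_0)\le2F(S)$. With $\beta=2\log j$, it follows that
$$\sum_{S:\ S\cap B\text{ fixed}}e^{-\beta F(S)}\le(1+1/j)^{|B^c|}. \tag{9}$$

Write $\mathbb F_2^d=(\mathbb F_2^j)^L$ and $V_l=(\mathbb F_2^j)^l\times B^{L-l}$ for $0\le l\le L$. For $l\ge1$, partition $V_l$ into *lines*, the copies of $\mathbb F_2^j$ obtained by varying the $l$th block. Each such line meets $V_{l-1}$ in a copy of $B$. Let
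$$\mu(\sigma)=\frac1{\mathcal Z}\exp\Big(-\beta\sum_{\text{lines}}F(\sigma|_{\text{line}})\Big),$$
where the sum runs over the lines of all the $V_l$. This law is totally positive.

To bound $\mathcal Z$, sum successively over the labels in $V_l\setminus V_{l-1}$ for $l=L,\dots,1$, using (9) on each line. Since $|V_0|=n/2^L\le n/j$,
$$\mathcal Z\le2^{|V_0|}(1+1/j)^n\le e^{2n/j}.$$
There are $\sum_l|V_l|/2^j\le2n/2^j$ lines, and an affine function is affine on each of them. By property 2, every $\sigma\in\mathcal A$ satisfies
$$-\log\mu(\sigma)\le\frac{2n\log j}{\sqrt j}+\frac{2n}j=:m .$$
Since $j=\Theta(\log n/\log\log n)$, this $m$ has the stated order. $\square$
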